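# The regularization window for spectral clustering with the Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized spectral clustering uses one kernel twice: to weight the graph and to define the penalty. We ask whether these two roles are compatible for the Gaussian kernel. We show that the limit function always has complex poles. Hence the source condition behind the known learning rate fails for every bounded positive density on a regular compact set in $\mathbb R^d$, and no parameter $\gamma=n^{-\theta}$ gives a polynomial rate. We find the exact exponent of the true rate, and prove that the error is $O_P(n^{-1/2})$ for all such distributions if and only if
$$\log n\,\log\log n\ \ll\ \log(1/\gamma)\ \ll\ n^{1/d}\log n .$$
On the line we also compute the limiting misclassification error beyond this window. It is determined by a constrained equilibrium measure and the complex zeros of the degree function, and can be arbitrarily close to $1/2$ for two separated clusters.

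*Keywords:* Regularized spectral clustering; Gaussian kernel; Learning rate; Runge phenomenon

## 1. Introduction

Spectral clustering divides a sample according to the signs of an eigenvector of a graph Laplacian. For a fixed Gaussian similarity, the Nyström extension of this eigenvector converges at rate $n^{-1/2}$ to a limit function $f^*$; see von Luxburg et al. [18] and Rosasco et al. [15]. The regularized algorithm of Belkin et al. [1] instead searches a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, with penalty $\gamma\|f\|_K^2$. Cao and Chen [4] obtained a polynomial learning rate for it with $\gamma=n^{-\theta}$. They assume a source condition: $f^*$ lies in the range of a positive power of the integral operator of $K$.

In regression, a source condition restricts a function that is given independently of the kernel. Here $f^*$ is produced by the kernel itself. It is therefore natural to ask whether the Gaussian kernel, the example named in [4], can approximate its own limit function, and which $\gamma$ should be used if it cannot.

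This paper answers both questions for full-dimensional distributions. The source condition never holds, and with $\gamma=n^{-\theta}$ the error is $n^{-(G\theta+o_P(1))/\log\log n}$, where $G$ measures the distance from the data to the poles of $f^*$. The rate $n^{-1/2}$ is nevertheless attainable. We characterize the sequences $\gamma$ that attain it for all distributions, and those that are consistent for all distributions. When $\gamma$ is too small, the algorithm may still fit the graph eigenvector but oscillate between sample points. In dimension one we find the proportion of new points that it then mislabels.

Several related phenomena are known. Smale and Zhou [16] showed that smooth kernels approximate nonsmooth functions slowly. Lin and Reimherr [11] use exponentially small regularization for Gaussian kernel regression on Sobolev classes. These results do not decide our question, since $f^*$ is real analytic. Platte and Driscoll [13] and Platte [12] analyzed the Runge phenomenon for Gaussian interpolation on an interval. Divergence and instability of polynomial least squares are studied in [2,19]. We borrow from this literature the use of potentials and contour integrals, and we use the constrained equilibrium measure of Rakhmanov [14] and Dragnev and Saff [6].

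Our setting differs in that the function being fitted is a random eigenfunction, whose singularities cannot be prescribed. We must show that they exist and are strong enough to matter. We also treat the whole range of $\gamma$ in every dimension, and on the line we control the sign of the error as well as its size.

Section 2 describes the algorithm. Section 3 proves that $f^*$ has poles and states the results. The learning rate is derived in Section 4 and the misclassification error in Section 5. Section 6 completes the characterization of $\gamma$.

## 2. Regularized spectral clustering

Let $K(x,y)=e^{-|x-y|^2/2}$ and $K_y=K(\cdot,y)$. Any other fixed bandwidth reduces to this one by a dilation. The sample $\mathbf x=\{x_i\}_{i=1}^n$ is drawn independently from a probability measure $\rho$ with a density and with compact support $X\subset\mathbb R^d$. Its empirical measure is $\rho_n$.

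We write $\|\cdot\|_2$ for the norm of $\mathcal L^2_\rho$, $\|\cdot\|_E$ for the supremum norm on $E$, and $\mathbb B_R=\{z\in\mathbb C^d:|z|\le R\}$. "With high probability" (whp) means with probability tending to one. Constants $C,c>0$ may depend on $\rho$, but not on $n$, $\gamma$ or the sample.

### 2.1. Spectral clustering

Put $p_{\mathbf x}=\int K_y\,d\rho_n(y)$ and $\langle f,g\rangle_{\mathbf x}=\int fgp_{\mathbf x}\,d\rho_n$, with seminorm $\|\cdot\|_{\mathbf x}$. The matrix $\big(K(x_i,x_j)/(np_{\mathbf x}(x_i))\big)$ is self-adjoint for this inner product. Its eigenvalues are $1=\mu_1^{\mathbf x}>\mu_2^{\mathbf x}\ge\dots>0$. Let $v$ be a second eigenvector with $\|v\|_{\mathbf x}=1$. Its Nyström extension is
$$f_{\mathbf x}=\frac{q_{\mathbf x}}{p_{\mathbf x}},\qquad q_{\mathbf x}=\frac1{n\mu_2^{\mathbf x}}\sum_{i=1}^n v_iK_{x_i}.$$

### 2.2. The regularized algorithm

For $0<\gamma\le1$, the target function $f_{\mathbf x,\gamma}$ of [4] is any minimizer of
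$$\varepsilon_{\mathbf x}(f)+\gamma\|f\|_K^2,\qquad \varepsilon_{\mathbf x}(f)=\frac1{2n^2}\sum_{i,j}\big(f(x_i)-f(x_j)\big)^2K(x_i,x_j),\tag{2.1}$$
over $f\in\mathcal H_K$ with $\langle f,1\rangle_{\mathbf x}=0$ and $\|f\|_{\mathbf x}=1$. We choose its sign so that $\langle f_{\mathbf x,\gamma},f_{\mathbf x}\rangle_{\mathbf x}\ge0$. Throughout, $\gamma=\gamma_n$ is deterministic and $k\ge1$ is defined by
$$\gamma=k^{-k}.$$

Write $\tilde f(z)=e^{z\cdot z/2}f(z)$, where $z\cdot z=\sum z_j^2$. By [17], $\mathcal H_K$ consists of the functions with
$$\tilde f(z)=\sum_\alpha a_\alpha z^\alpha,\qquad a_\alpha\in\mathbb R,\qquad \|f\|_K^2=\sum_\alpha\alpha!\,a_\alpha^2<\infty.\tag{2.2}$$
They are entire, and
$$|\tilde f(z)|\le\|f\|_Ke^{|z|^2/2},\qquad |f(z)|\le\|f\|_Ke^{|z|^2}.\tag{2.3}$$

## 3. The limit function and main results

Let $S_Kf=\int K_yf(y)\,d\rho(y)$, and let $p=S_K1$ be the degree function. The operator $T_K=p^{-1/2}S_Kp^{-1/2}$ on $\mathcal L^2_\rho$ has eigenvalues $1=\mu_1>\mu_2\ge\mu_3\ge\dots>0$.

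**General assumption.** The measure $\rho$ is *admissible*, meaning that:

1. every point of $X$ lies in a convex subset of $X$ whose volume is at least a fixed positive number;
2. the density of $\rho$ is bounded and is positive almost everywhere on $X$;
3. $\mu_2>\mu_3$.

Condition 1 holds for the closure of any bounded Lipschitz open set, connected or not. For $d=1$ it says that $X$ is a finite union of intervals, and condition 3 is then automatic. Indeed, the kernel of $T_K\wedge T_K$ is strictly positive on pairs $x_1<x_2$, $y_1<y_2$, so its top eigenvalue $\mu_1\mu_2$ is simple by Jentzsch's theorem.

The limit function is defined, up to sign, by $S_Kf^*=\mu_2pf^*$ and $\int (f^*)^2p\,d\rho=1$. It satisfies $\int f^*p\,d\rho=0$, so it is not constant. The formula
$$f^*=q/p,\qquad q=\mu_2^{-1}S_Kf^*\in\mathcal H_K,$$
extends it meromorphically to $\mathbb C^d$. We fix the sign of $v$ by $\langle q_{\mathbf x},q\rangle_K\ge0$. Our lower bounds hold for either sign of $f_{\mathbf x,\gamma}$.

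Let $Z$ be the zero set of $p$ in $\mathbb C^d$; it does not meet $\mathbb R^d$. A *pole* is a point near which $q/p$ has no holomorphic extension. The poles form a closed subset of $Z$. To find one we use a standard compactness argument.

**Lemma 3.1.** *Let $u_j$ be subharmonic on $\mathbb C$, with $u_j\le W+o(1)$ locally uniformly. Suppose that $W$ is continuous, and is harmonic on an open set $\Omega$ of full measure. Suppose also that every component of $\Omega$ contains a point $\zeta$ with $\liminf_j\sup_Bu_j\ge W(\zeta)$ for all discs $B$ centered at $\zeta$. Then $u_j\to W$ in $L^1_{\rm loc}(\mathbb C)$.*

**Proof.** By [9, Theorem 4.1.9], every subsequence has a further subsequence converging in $L^1_{\rm loc}$ to a subharmonic $u$, with $\limsup\sup_Bu_j\le\sup_Bu$ for closed discs $B$. Thus $u\le W$ and $u(\zeta)\ge W(\zeta)$. The maximum principle gives $u=W$ on $\Omega$. □

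**Proposition 3.2.** *The function $f^*$ has a pole.*

**Proof.** Suppose that $f^*$ is entire. Fix $b\in\mathbb R^d$, and for $t\in\mathbb C$ put
$$\phi(t)=f^*(tb),\qquad M(t)=\int e^{tb\cdot y-|y|^2/2}d\rho(y),\qquad H(t)=\max_{y\in X}\operatorname{Re}(t\,b\cdot y).$$
The eigenvalue equation reads $\mu_2\phi(t)M(t)=\int e^{tb\cdot y-|y|^2/2}f^*(y)\,d\rho(y)$. Hence
$$|\phi(t)M(t)|\le CM(\operatorname{Re}t)\le Ce^{H(t)}.$$
In particular, $\phi$ is bounded on $\mathbb R$.

The functions $u_r(t)=r^{-1}\log|M(rt)|$ satisfy $u_r\le H$ and $u_r(\pm1)\to H(\pm1)$ as $r\to\infty$. Since $H$ is harmonic off the imaginary axis, Lemma 3.1 gives $u_r\to H$ in $L^1_{\rm loc}$. Now
$$r^{-1}\log|\phi(rt)|\le H(t)-u_r(t)+C/r,$$
so the submean inequality yields $\log\max_{|t|\le r}|\phi|\le o(r)$. An entire function of exponential type zero that is bounded on a line is constant, by the Phragmén–Lindelöf theorem. As $b$ was arbitrary, $f^*$ is constant, a contradiction. □

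Our main result is the following.

**Theorem 3.3.** *Let $d\ge1$ and $\gamma=\gamma_n\in(0,1]$.*

(i) *$\|f_{\mathbf x,\gamma}-f^*\|_2\to0$ in probability for every admissible $\rho$ if and only if*
$$\gamma\to0\quad\text{and}\quad\log(1/\gamma)=o(n^{1/d}\log n).$$

(ii) *$\|f_{\mathbf x,\gamma}-f^*\|_2=O_P(n^{-1/2})$ for every admissible $\rho$ if and only if*
$$\frac{\log(1/\gamma)}{\log n\,\log\log n}\to\infty\quad\text{and}\quad\log(1/\gamma)=o(n^{1/d}\log n).$$

For example, $\gamma=e^{-(\log n)^2}$ always gives squared error $O_P(1/n)$. The bound in [4] for the squared error is at best of order $n^{-1/4+\epsilon}$.

For an individual $\rho$ the rate is expressed by the Siciak extremal function $V$ of $X$. This is the least function for which
$$|Q(z)|\le e^{mV(z)}\|Q\|_X\tag{3.1}$$
holds for all $m\ge1$ and all complex polynomials of degree at most $m$. Real convex bodies are regular, so condition 1 makes $V$ continuous. It vanishes exactly on $X$ and tends to infinity with $|z|$; see [10]. By Proposition 3.2,
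$$G=\min\{V(z):z\text{ is a pole of }f^*\}$$
satisfies $0<G<\infty$.

**Theorem 3.4.** *Let $\rho$ be admissible. Then $f^*$ is not in the range of $S_K^{\alpha/2}$ for any $\alpha>0$. If $\gamma\to0$, then for each $\eta>0$, whp,*
$$\|f_{\mathbf x,\gamma}-f^*\|_2\ge e^{-(G+\eta)k}.$$
*If also $k=o(n^{1/d})$, then whp*
$$\|f_{\mathbf x,\gamma}-f_{\mathbf x}\|_X\le e^{-(G-\eta)k}+\eta n^{-1/2}.$$

Since $\|f_{\mathbf x}-f^*\|_X=O_P(n^{-1/2})$, this gives the rate stated in the introduction for $\gamma=n^{-\theta}$. For $\gamma=n^{-\theta\log\log n}$, the error is $n^{-G\theta+o_P(1)}$ if $\theta<1/(2G)$, and $O_P(n^{-1/2})$ if $\theta>1/(2G)$.

Finally let $d=1$. For $0<\tau\le1$, let $\sigma_\tau$ maximize $\iint\log|x-y|\,d\sigma\,d\sigma$ over the measures $0\le\sigma\le\rho$ of mass $\tau$. In particular $\sigma_1=\rho$. Define
$$U_\tau(z)=\int\log|z-y|\,d\sigma_\tau(y),\qquad \lambda_\tau=\min_ZU_\tau,\qquad W_\tau=U_\tau-\lambda_\tau .$$
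The *misclassification error* of $f$ is $\mathcal R(f)=\rho\{x:f(x)f^*(x)\le0\}$.

**Theorem 3.5.** *Let $d=1$, let $\rho$ be admissible, and suppose that*
$$\min\Big\{1,\frac{\log(1/\gamma)}{n\log n}\Big\}\to\tau>0.$$

(i) *Whp $\max_i|f_{\mathbf x,\gamma}(x_i)-v_i|\le e^{-cn}$, whereas $n^{-1}\log\|f_{\mathbf x,\gamma}-f_{\mathbf x}\|_2\to\max_XW_\tau$ in probability.*

(ii) *We have*
$$\tfrac12\rho\{W_\tau>0\}-o_P(1)\le\mathcal R(f_{\mathbf x,\gamma})\le\tfrac12\rho\{W_\tau\ge0\}+o_P(1).$$

(iii) *Always $\rho\{W_\tau\ge0\}\le\tau$. There are symmetric admissible measures on two disjoint intervals for which $\rho\{W_\tau>0\}$ is arbitrarily close to $\tau$.*

Part (ii) gives the limit of $\mathcal R$ whenever the level set $\{W_\tau=0\}$ is $\rho$-null. The formula involves only $\rho$ and the zeros of $p$, and not the eigenfunction. By (iii), the worst-case asymptotic error is exactly $\tau/2$.

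## 4. Bounds for $f_{\mathbf x,\gamma}-f^*$

The penalty acts like a restriction to polynomials of degree about $k$. This section makes that precise and proves Theorem 3.4.

### 4.1. Polynomial inequalities

Let $\Pi_m$ denote the real polynomials of degree at most $m$, where $m\ge1$. We use three known results.

*Siciak's theorem* (see [10] for background, and [7] for the statement). Let $0<s<r$. If $\phi$ is bounded and holomorphic on $\{V<r\}$ and real on $X$, then
$$\min_{Q\in\Pi_m}\|\phi-Q\|_X\le Ce^{-sm}\|\phi\|_{\{V<r\}}.\tag{4.1}$$
The constant is independent of $\phi$ by the uniform boundedness principle.

*The Remez inequality* of Brudnyi and Ganzburg [3]. If $E$ occupies a fraction $t$ of the volume of a convex body $B$, then for $Q\in\Pi_m$,
$$\|Q\|_B\le\Lambda(t)^m\|Q\|_E,\qquad\text{where }\Lambda(t)\le4d/t\text{ and }\lim_{t\to1}\Lambda(t)=1.\tag{4.2}$$
Here $\Lambda$ depends only on $d$.

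*The Vapnik–Chervonenkis inequality* [5]. The sets $E=\{|Q|\le t\}$, with $Q\in\Pi_m$ and $t\ge0$, form a class of VC dimension at most $\dim\Pi_{2m}$. Therefore
$$\sup_E|\rho_n(E)-\rho(E)|\le C_d\sqrt{m^d/n}+o_P(1).\tag{4.3}$$

Let $l=\min_{X\times X}K>0$, so that $l\le p,p_{\mathbf x}\le1$ on $X$.

**Lemma 4.1.** *For each $\eta>0$ there is $C$ such that $\|Q\|_X\le Ce^{\eta m}\|Q\|_2$ for all $m$ and all $Q\in\Pi_m$. If $m=o(n^{1/d})$, then whp also $\|Q\|_X\le Ce^{\eta m}\|Q\|_{\mathbf x}$ for all $Q\in\Pi_m$.*

**Proof.** Lebesgue measure on $X$ is absolutely continuous with respect to $\rho$. By condition 1 and (4.2), there is $\delta>0$ such that $\rho(E)\ge1-2\delta$ implies $\|Q\|_X\le e^{\eta m}\|Q\|_E$. By Chebyshev's inequality we may take $E=\{|Q|\le\delta^{-1/2}\|Q\|_2\}$. Using (4.3) as well, we may take $E=\{|Q|\le(l\delta)^{-1/2}\|Q\|_{\mathbf x}\}$. □

Let $\mathcal T_mF$ be the Taylor polynomial of degree $m$ at $0$ of an entire function $F$. Cauchy's estimates give
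$$\|F-\mathcal T_mF\|_{\mathbb B_R}\le(R/R')^m\|F\|_{\mathbb B_{R'}},\qquad R'\ge2R.\tag{4.4}$$
Taking $R'=\sqrt m$, we obtain for large $m$
$$|F(z)|\le Me^{2|z|^2}\text{ on }\mathbb C^d\quad\Longrightarrow\quad\|F-\mathcal T_mF\|_{\mathbb B_R}\le M(e^2R)^mm^{-m/2}.\tag{4.5}$$
Conversely, apply (2.2), Parseval's identity on the unit torus, and (3.1). This gives
$$\tilde g\in\Pi_m\quad\Longrightarrow\quad\|g\|_K\le C^mm^{m/2}\|\tilde g\|_X.\tag{4.6}$$

### 4.2. The sample error

The first lemma follows the operator method of [15].

**Lemma 4.2.** *The quantities $\|p_{\mathbf x}-p\|_K$, $\|q_{\mathbf x}-q\|_K$ and $|\mu_j^{\mathbf x}-\mu_j|$ are $O_P(n^{-1/2})$. Consequently $f_{\mathbf x}-f^*=O_P(n^{-1/2})$ uniformly on compact subsets of $\mathbb C^d\setminus Z$.*

**Proof.** The bound for $p_{\mathbf x}$ is a variance computation in $\mathcal H_K$. Consider the operators
$$A=\int\frac{K_y\otimes K_y}{p(y)}\,d\rho(y),\qquad A_{\mathbf x}=\int\frac{K_y\otimes K_y}{p_{\mathbf x}(y)}\,d\rho_n(y)\tag{4.7}$$
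on $\mathcal H_K$. The same computation in the Hilbert–Schmidt norm, together with the bound for $p_{\mathbf x}$, gives $\|A_{\mathbf x}-A\|=O_P(n^{-1/2})$.

For $J:\mathcal H_K\to\mathcal L^2_\rho$, $Jg=g/\sqrt p$, we have $A=J^*J$ and $T_K=JJ^*$. So the nonzero eigenvalues of $A$ are the $\mu_j$. Moreover $Aq=\mu_2q$ and $\|q\|_K^2=1/\mu_2$. The empirical analogues also hold. Since $\mu_2$ is simple, the Weyl and Davis–Kahan inequalities give the remaining bounds. The last assertion follows from (2.3). □

Next we remove the constraints in (2.1), using the projection and normalization device of [4].

**Lemma 4.3.** *There are $c,C>0$ such that whp the following holds. For every $g\in\mathcal H_K$ with $\|g-f_{\mathbf x}\|_{\mathbf x}\le c$,*
$$\|f_{\mathbf x,\gamma}-f_{\mathbf x}\|_{\mathbf x}^2+\gamma\|f_{\mathbf x,\gamma}\|_K^2\le C\big(\|g-f_{\mathbf x}\|_{\mathbf x}^2+\gamma\|g\|_K^2\big).\tag{4.8}$$
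*In particular, whp $\|f_{\mathbf x,\gamma}\|_K^2\le Ck^k$.*

**Proof.** Put $r=\|g-f_{\mathbf x}\|_{\mathbf x}$ and $g_1=g-tp_{\mathbf x}$, where $t=\langle g,1\rangle_{\mathbf x}/\langle p_{\mathbf x},1\rangle_{\mathbf x}$. Then $|t|\le r/l^2$ and $\|p_{\mathbf x}\|_K\le1$. For small $c$, the function $g_2=g_1/\|g_1\|_{\mathbf x}$ is feasible and satisfies
$$\|g_2-f_{\mathbf x}\|_{\mathbf x}\le Cr,\qquad\|g_2\|_K\le2\|g\|_K+Cr.$$

Let $f$ be feasible, with $a=\langle f,f_{\mathbf x}\rangle_{\mathbf x}$. Then $\|f-f_{\mathbf x}\|_{\mathbf x}^2=2(1-a)$, and an eigenvector expansion gives
$$(\mu_2^{\mathbf x}-\mu_3^{\mathbf x})(1-a^2)\le\varepsilon_{\mathbf x}(f)-\varepsilon_{\mathbf x}(f_{\mathbf x})\le2(1-a).$$
Apply the left inequality to $f_{\mathbf x,\gamma}$, for which $a\ge0$, and the right one to $g_2$. Minimality and Lemma 4.2 give (4.8). For the last assertion take a fixed $g$ with $\|g-f^*\|_X\le c/2$, which exists by the Weierstrass theorem. □

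### 4.3. The regularization error

Poles obstruct approximation in the following way.

**Lemma 4.4.** *If an open ball $B\subset\mathbb C^d$ contains a pole, there is $c>0$ such that*
$$\|p_1-p\|_B+\|p_1h-q\|_B\ge c$$
*for all $p_1,h$ holomorphic on $B$.*

**Proof.** Otherwise there are sequences with $p_j\to p$ and $p_jh_j\to q$ uniformly on $B$. Choose linear coordinates $(z_1,z')$ centered at the pole so that $p(\cdot,0)\not\equiv0$. There is a polydisc $\{|z_1|\le r,\ |z'|_\infty\le r'\}\subset B$ on whose face $|z_1|=r$ the function $p$ has no zero. The $h_j$ converge uniformly on this face, hence on the polydisc by the maximum principle. Their limit extends $q/p$ holomorphically, a contradiction. □

Call a quantity *negligible* if it is $O(e^{-Mk})$ for every $M$.

**Proposition 4.5.** *Fix $C_0,\eta>0$. For all large $k$, every $f\in\mathcal H_K$ with $\|f\|_K^2\le C_0k^k$ satisfies $\|f-f^*\|_2\ge e^{-(G+\eta)k}$.*

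**Proof.** Choose $\delta>0$ with $(1+\delta)(G+2\delta)<G+\eta$. Choose a ball $B$ about a pole on which $V\le G+\delta$. Let $F=pf-q$ and $m=\lceil(1+\delta)k\rceil$. By (2.3) and (4.5), $F-\mathcal T_mF$ is negligible on $X\cup B$. Lemma 4.4, (3.1) and Lemma 4.1 now give
$$c\le\|F\|_B\le Ce^{(G+2\delta)m}\|f-f^*\|_2+o(1),$$
and the claim follows. □

### 4.4. Proof of Theorem 3.4

Suppose that $f^*$ is in the range of $S_K^{\alpha/2}$, where we may assume $\alpha\le1$. By [4, (4.4)], for each $\gamma$ there is $f$ with $\|f-f^*\|_2^2+\gamma\|f\|_K^2\le C\gamma^\alpha$. Since $\gamma^\alpha$ is negligible, this contradicts Proposition 4.5. The lower bound in the theorem follows from the same proposition and Lemma 4.3.

For the upper bound choose $r_0>0$ such that $\{V\le2r_0\}$ misses $Z$. For small $\delta>0$ put $m=\lfloor(1-\delta)k\rfloor$ and $m'=\lceil(1+\delta)k\rceil$. Apply (4.1) separately to $\tilde f^*$ and to $\tilde f_{\mathbf x}-\tilde f^*$. By Lemma 4.2 there is $Q\in\Pi_m$ with
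$$\|Q-\tilde f_{\mathbf x}\|_X\le e_n:=Ce^{-(G-\delta)m}+O_P(n^{-1/2})e^{-r_0m}.$$
Let $\tilde g=Q$. By (4.6), $\gamma\|g\|_K^2$ is negligible, so (4.8) gives $\|f_{\mathbf x,\gamma}-f_{\mathbf x}\|_{\mathbf x}\le Ce_n$.

By (4.5), the polynomial $Q'=\mathcal T_{m'}\tilde f_{\mathbf x,\gamma}$ differs negligibly from $\tilde f_{\mathbf x,\gamma}$ on $X$. Hence $\|Q'-Q\|_{\mathbf x}\le Ce_n$, and Lemma 4.1 yields
$$\|f_{\mathbf x,\gamma}-f_{\mathbf x}\|_X\le Ce^{\delta m'}e_n\quad\text{whp}.$$
Taking $\delta$ small in terms of $\eta$, $G$ and $r_0$ completes the proof. □

## 5. The misclassification error on the line

In this section $d=1$. The hypothesis of Theorem 3.5 is equivalent to $\min\{1,k/n\}\to\tau$. From now on we write $f=f_{\mathbf x,\gamma}$ and study the entire function
$$F=p_{\mathbf x}f-q_{\mathbf x}=p_{\mathbf x}(f-f_{\mathbf x}).\tag{5.1}$$

### 5.1. The zeros of the degree function

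A zero of $p$ may be cancelled by a zero of $q$. The next lemma shows that sampling destroys such a cancellation. This is why all of $Z$ enters Theorem 3.5.

**Lemma 5.1.** *If $B$ is a disc centered at $\zeta\in Z$, then $\|F\|_B\ge1/n$ whp.*

**Proof.** If $\zeta$ is a pole, use Lemmas 4.2 and 4.4. Otherwise $f^*$ is holomorphic near $\zeta$ and $q(\zeta)=0$. The function $E=q_{\mathbf x}-f^*p_{\mathbf x}$ is then uniformly $O_P(n^{-1/2})$ near $\zeta$. By Hurwitz's theorem, $p_{\mathbf x}$ has zeros $\zeta_n\to\zeta$ in probability, and
$$-F(\zeta_n)=E(\zeta_n)=E(\zeta)+o_P(n^{-1/2}).$$
It suffices to show that $\sqrt nE(\zeta)$ has a limit law with no atom at $0$.

Write $\mu=\mu_2$ and $\Delta=f_{\mathbf x}-f^*$, and put
$$\kappa(z,y)=K(z,y)\big(f^*(y)-\mu f^*(z)\big),\qquad Y(z)=\int\kappa(z,y)\,d\rho_n(y).$$
Note that $\int\kappa(z,y)\,d\rho(y)=0$. The $C^1$ norm of $\Delta$ on the convex hull of $X$ is $O_P(n^{-1/2})$, and so is the Kolmogorov distance between $\rho_n$ and $\rho$. Integration by parts therefore gives $\int K(z,\cdot)\Delta\,d(\rho_n-\rho)=O_P(1/n)$. From the definition of $q_{\mathbf x}$ we obtain, uniformly on $X\cup\{\zeta\}$,
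$$\mu E=Y+S_K\Delta-(\mu_2^{\mathbf x}-\mu)q+O_P(1/n).\tag{5.2}$$
On $X$ we also have $E=p\Delta+O_P(1/n)$, so there
$$(\mu p-S_K)\Delta=Y-(\mu_2^{\mathbf x}-\mu)q+O_P(1/n).\tag{5.3}$$

The operator $\mu p-S_K$ is self-adjoint and Fredholm, with kernel spanned by $f^*$. Also $\int K(\zeta,\cdot)f^*d\rho=\mu q(\zeta)=0$. So there is a complex $h\in\mathcal L^2_\rho$ with $(\mu p-S_K)h=K(\zeta,\cdot)$. Adding a multiple of $f^*$, we arrange that $\int hq\,d\rho=0$. Integrate (5.3) against $h$ and insert the result in (5.2) at $\zeta$. With $\xi=\delta_\zeta+h\rho$, this gives
$$\mu E(\zeta)=\int\psi\,d\rho_n+O_P(1/n),\qquad\psi(y)=\int\kappa(z,y)\,d\xi(z).$$
The function $\psi$ is bounded on $X$ and has mean zero. The central limit theorem finishes the proof unless $\psi=0$ almost everywhere.

In that case $\psi=0$ on $\mathbb R$, by analyticity. Multiplying by $\mu p(y)e^{y^2}$ gives
$$\iint e^{(z+t)y}e^{-(z^2+t^2)/2}\big(f^*(t)-\mu^2f^*(z)\big)\,d\rho(t)\,d\xi(z)=0,\qquad y\in\mathbb R.$$
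The left side is the Laplace transform of a complex measure on $(X+X)\cup(\zeta+X)$, so that measure annihilates all polynomials. The set has empty interior and connected complement. By Lavrentiev's theorem, polynomials are dense in the continuous functions on it, and the measure is zero. Since $\zeta\notin\mathbb R$, its part on $\zeta+X$ vanishes separately. Thus $f^*=\mu^2f^*(\zeta)$ on $X$, a contradiction. □

### 5.2. Potentials and interpolation nodes

We recall the basic properties of $\sigma_s$ (cf. [6,14]), which are elementary for a bounded density. The map $z\mapsto\log|z-\cdot|$ is continuous from $\mathbb C$ to $L^1(X)$. Hence measures $\sigma\le\rho$ have continuous potentials, and weak convergence of such measures implies locally uniform convergence of their potentials.

The functional defining $\sigma_s$ is therefore continuous. It is strictly concave at fixed mass, so $\sigma_s$ exists and is unique. Mixing $\sigma_s$ with $0$ or with $\rho$ gives competitors of nearby masses, which shows that $\sigma_s$ depends continuously on $s$. The same then holds for $U_s$, for $\lambda_s$, and for $w_s:=\min_{\mathbb C}U_s$.

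By the minimum principle, the value $w_s$ is attained only on $\operatorname{supp}\sigma_s$. Moving a little mass from near $x\in\operatorname{supp}\sigma_s$ to near $y\in\operatorname{supp}(\rho-\sigma_s)$ shows that $U_s(y)\le U_s(x)$. Consequently
$$w_s<\lambda_s,\qquad U_s=w_s\ \text{ on }\operatorname{supp}(\rho-\sigma_s).\tag{5.4}$$

For rational $s\in(0,1]$, declare each $x_i$ a *node* independently with probability $(d\sigma_s/d\rho)(x_i)$. Let $N$ be the number of nodes and $\omega$ the monic polynomial having them as zeros. For a node $x_i$ put $\omega_i(z)=\omega(z)/(z-x_i)$.

**Lemma 5.2.** *Almost surely $N/n\to s$, and:*

(a) *$|\omega|$ and all $|\omega_i|$ are at most $e^{nU_s+o(n)}$ locally uniformly on $\mathbb C$, and $|\omega|=e^{nU_s+o(n)}$ locally uniformly off $X$;*

(b) *$|\omega_i(x_i)|\ge e^{nw_s-o(n)}$ uniformly over the nodes;*

(c) *$U_s=w_s$ at all other sample points.*

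**Proof.** The counting measure of the nodes, divided by $n$, tends weakly to $\sigma_s$. This gives (a); for the upper bounds replace $\log|z-y|$ by $\log\max\{|z-y|,\delta\}$ and let $\delta\to0$.

Given that $x_i$ is a node and given its position, $\log|\omega_i(x_i)|$ is a sum of $n-1$ independent variables with mean $U_s(x_i)\ge w_s$ and uniformly bounded sixth moments. A deviation of size $\eta n$ has probability $O(n^{-3})$. A union bound and the Borel–Cantelli lemma give (b). Part (c) follows from (5.4). □

### 5.3. The size of $F$

Theorem 3.5 concerns convergence in probability. Starting from any subsequence, we may therefore pass to a further one along which the countably many probabilistic limits used below hold almost surely, and the high-probability events hold eventually. We argue for one fixed realization.

**Proposition 5.3.** *Let $u_n=n^{-1}\log|F|$. Then*
$$\max_iu_n(x_i)\le w_\tau-\lambda_\tau+o(1).\tag{5.5}$$
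*Moreover $u_n\le W_\tau+o(1)$ locally uniformly, and $u_n\to W_\tau$ in $L^1_{\rm loc}(\mathbb C)$.*

**Proof.** Let $\mathcal I$ denote polynomial interpolation at the nodes, and define $g_s$ by $\tilde g_s=\mathcal I\tilde f_{\mathbf x}$. Let $D$ be a large disc with small discs about the points of $Z$ removed, so that $X\subset D$ and $\overline D\cap Z=\emptyset$. By Hermite's formula,
$$\frac1{2\pi i}\int_{\partial D}\frac{\omega(z)\tilde f_{\mathbf x}(t)}{\omega(t)(t-z)}\,dt=\begin{cases}\tilde f_{\mathbf x}(z)-\tilde g_s(z),&z\in D,\\-\tilde g_s(z),&z\notin\overline D.\end{cases}$$
For any $\eta>0$ we can arrange that $U_s\ge\lambda_s-\eta$ on $\partial D$. Lemma 5.2(a) then gives
$$|\tilde f_{\mathbf x}-\tilde g_s|\le|\omega|e^{-n\lambda_s+o(n)}\quad\text{locally uniformly off }Z.\tag{5.6}$$

The second case of the formula and the maximum principle give
$$|\tilde g_s(z)|\le(|z|+C)^Ne^{-n(\lambda_s-2\eta)}\quad\text{on }\mathbb C,$$
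where $C$ depends on $D$. By (2.2), $\|g_s\|_K^2=\pi^{-1}\int_{\mathbb C}|\tilde g_s|^2e^{-|z|^2}$. Using $r^2\ge(1-\eta)(r+C)^2-C^2/\eta$ in this integral and letting $\eta\to0$, we obtain
$$\|g_s\|_K\le\sqrt{N!}\,e^{-n\lambda_s+o(n)}.\tag{5.7}$$

First take $s<\tau$. Then $\gamma\|g_s\|_K^2$ is smaller than any exponential in $n$. By (5.6) and Lemma 5.2(c), $|g_s-f_{\mathbf x}|\le e^{n(w_s-\lambda_s)+o(n)}$ on the sample. This tends to zero by (5.4). Apply (4.8) and let $s\uparrow\tau$ to obtain (5.5).

Next take $s\in(\tau,1)$ if $\tau<1$, and $s=1$ if $\tau=1$. In both cases
$$\|f\|_K\le\sqrt{N!}\,e^{-n\lambda_s+o(n)}.$$
In the first case this follows from $\|f\|_K^2\le Ck^k$. In the second it follows from (4.8) and (5.7), because $g_1=f_{\mathbf x}$ on the sample. Hermite's formula on the circle $|t|=\sqrt N$, together with (2.3) and Stirling's formula, now gives
$$|\tilde f-\mathcal I\tilde f|\le|\omega|\,\|f\|_K(N!)^{-1/2}e^{o(n)}\le e^{nW_s+o(n)}$$
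locally uniformly. Lagrange's formula, (5.5) and Lemma 5.2 give
$$|\mathcal I(\tilde f-\tilde f_{\mathbf x})|\le e^{n(U_s-w_s+w_\tau-\lambda_\tau)+o(n)}.$$

Add these two bounds to (5.6), and let $s\downarrow\tau$ if $\tau<1$. We get $u_n\le W_\tau+o(1)$ locally uniformly off $Z$. The maximum principle on small discs extends this to $\mathbb C$. Finally apply Lemma 3.1 with $\Omega=\mathbb C\setminus X$ and a point $\zeta\in Z$ where $W_\tau(\zeta)=0$. Its hypothesis at $\zeta$ is supplied by Lemma 5.1. □

### 5.4. Proof of Theorem 3.5

*Part (i).* Fix an open disc $B\supset X$. Let $\chi_n$ be $1/n$ times the counting measure of the zeros of $F$ in $B$, with multiplicity. Taking Laplacians in Proposition 5.3 gives $\chi_n\to\sigma_\tau$ weakly. Write
$$u_n(z)=\int\log|z-t|\,d\chi_n(t)+h_n(z),\tag{5.8}$$
with $h_n$ harmonic on $B$. The integral tends to $U_\tau$ both in $L^1(B)$ and in $L^1(X)$, because $t\mapsto\log|\cdot-t|$ is continuous into both spaces. Thus $h_n\to-\lambda_\tau$ in $L^1(B)$, hence locally uniformly, and
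$$u_n\to W_\tau\quad\text{in }L^1(X).\tag{5.9}$$
Together with Proposition 5.3 and (5.4), this proves (i).

*Part (ii).* Let $\Sigma=\{x\in X:U_\tau(x)>w_\tau\}$. We claim that for every compact interval $J\subset\Sigma$,
$$\int_J\operatorname{sign}F\,d\rho\to0.\tag{5.10}$$

Attach to each sample point the disc of radius $n^{-4}$ about it. Two of these discs meet with probability $O(n^{-2})$, so we may assume they are disjoint. We first show that almost all discs centered in $J$ contain a zero of $F$.

Fix $\delta>0$. Since $U_\tau\ge w_\tau+2c$ on $J$ for some $c>0$, (5.5) and (5.8) imply that for large $n$,
$$\int\log^+\frac{\delta}{|x_i-t|}\,d\chi_n(t)\ge c\qquad\text{for all }x_i\in J.$$
If the disc about $x_i$ contains no zero, the integrand may be replaced by $\Gamma(x_i,t)$, where
$$\Gamma(x,t)=\log^+\frac{\delta}{\max\{|x-t|,n^{-4}\}}.$$
As a function of $x$, $\Gamma$ has total variation $O(\log n)$ and $\rho$-integral at most $C\delta$. The Kolmogorov distance is $o(1/\log n)$, so $\int\Gamma(x,t)\,d\rho_n(x)\le C\delta+o(1)$ uniformly in $t$. Integrating against $\chi_n$ shows that at most $(C\delta/c+o(1))n$ discs centered in $J$ are free of zeros. As $\delta$ is arbitrary, their number is $o(n)$.

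There are $n\rho(J)+o(n)$ discs centered in $J$. The number of zeros within distance $n^{-4}$ of $J$ is at most $n\sigma_\tau(J)+o(n)\le n\rho(J)+o(n)$. Hence all but $o(n)$ of the discs contain exactly one zero, and $J$ contains only $o(n)$ other zeros. A solitary zero is simple, and it is real by conjugation symmetry. So, apart from $o(n)$ exceptions, the sign of $F$ is constant between consecutive discs and alternates from gap to gap.

The $\rho$-masses $s_0,\dots,s_n$ of the gaps between sample points are uniform spacings. They are distributed as independent standard exponential variables divided by their sum. Group them into consecutive blocks of a fixed even length $L$. By the law of large numbers,
$$\sum_{\text{blocks}}\Big|\sum_{i\in\text{block}}(-1)^is_i\Big|\le L^{-1/2}+o(1),\qquad n\sum_is_i^2\to2.$$
Only $o(n)$ blocks contain an exception or an endpoint of $J$, and their total mass is $o(1)$ by the Cauchy–Schwarz inequality. Thus $\limsup|\int_J\operatorname{sign}F\,d\rho|\le L^{-1/2}$ for every even $L$. This proves (5.10).

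By approximation, (5.10) extends to all Borel subsets of $\Sigma$. Since $f^*$ has finitely many zeros in $X$, it follows that
$$\rho(E\cap\{Ff^*<0\})\to\tfrac12\rho(E)\qquad\text{for Borel }E\subset\Sigma.$$
By (5.4), $X\cap\{W_\tau\ge0\}\subset\Sigma$. Now use $f=f_{\mathbf x}+F/p_{\mathbf x}$, where $f_{\mathbf x}\to f^*$ uniformly. Outside a set of vanishing measure, a misclassified point must satisfy $Ff^*<0$ and $W_\tau\ge0$, since $F\to0$ where $W_\tau<0$. This gives the upper bound. On $\{W_\tau>0\}$ we have $|F|\to\infty$ in measure by (5.9), so $f$ has the sign of $F$ outside a set of vanishing measure. This gives the lower bound.

*Part (iii).* By (5.4), $\rho=\sigma_\tau$ on $\Sigma$, so $\rho(\Sigma)\le\tau$. For sharpness, let $\pi_a$ be the uniform distribution on $\{1\le|x|\le a\}$. Take $\rho=(1-\tau)\pi_2+\tau\pi_a$ and let $a\to\infty$.

A positive multiple of $p$ tends locally uniformly to $P(z)=\int_{1\le|y|\le b}K(z,y)\,dy$, where $b=2$ if $\tau<1$ and $b=\infty$ if $\tau=1$. The real function $e^{-t^2/2}P(it)$ is the Fourier transform of a function vanishing on $(-1,1)$. Its integral against the Fejér kernel $t^{-2}\sin^2(t/2)$ is therefore zero, so $P$ has a zero. By Hurwitz's theorem, $p$ has a zero $\zeta_a$ that stays bounded as $a\to\infty$.

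Let $\sigma^a$ be the image of $\sigma_\tau$ under $x\mapsto x/a$. Comparison with the image of $\tau\pi_a$ shows that $\iint\log|x-y|\,d\sigma^ad\sigma^a$ is bounded below. By upper semicontinuity, no weak limit of $\sigma^a$ has an atom. Such a limit has mass $\tau$ and is dominated by $(1-\tau)\delta_0+\frac\tau2dx|_{[-1,1]}$, so it equals $\frac\tau2dx|_{[-1,1]}$.

Put $U(x)=\frac12\int_{-1}^1\log|x-y|\,dy$, which is strictly increasing in $|x|$. The measures $\sigma^a$ have uniformly bounded densities near any fixed $x\neq0$. Using this at $x$ and upper semicontinuity at $0$, we obtain
$$\liminf_{a\to\infty}W_\tau(ax)\ge\liminf_{a\to\infty}\big(U_\tau(ax)-U_\tau(\zeta_a)\big)\ge\tau\big(U(x)-U(0)\big)>0.$$
Fatou's lemma gives $\liminf_a\rho\{W_\tau>0\}\ge\tau$. □

## 6. Proof of Theorem 3.3

We return to arbitrary $d$. For the necessity statements we add a sparse, wide background to a fixed distribution. The following lemma shows that the background points can be interpolated at little cost. Its proof uses the recursion familiar from parking processes on trees [8].

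**Lemma 6.1.** *Let $y_1,\dots,y_N$ be independent and uniform in a cube. With probability tending to one, there are real polynomials $\ell_j$ of degree at most $C_dN^{1/d}$ such that $\ell_j(y_i)=\delta_{ij}$ and $|\ell_j|\le\exp(C_d\log^2N)$ on the cube.*

**Proof.** We may take the cube to be $[0,1]^d$. Constants in this proof depend only on $d$.

*Separated sets.* For odd $m$ let
$$\phi(x)=\prod_{i=1}^d\Big(\frac{\sin(m\arcsin x^{(i)})}{mx^{(i)}}\Big)^{d+1}.$$
This is a polynomial of degree $O(m)$ with $\phi(0)=1$ and $|\phi(x)|\le\min\{1,(m|x|_\infty)^{-d-1}\}$ on $[-1,1]^d$. Let $S$ be an $r$-separated subset of the cube, with $r\le1$, and take $m$ of order $C/r$ with $C$ large. Then the off-diagonal absolute row sums of $(\phi(y-y'))_{y,y'\in S}$ are at most $1/2$, and $\sum_{y\in S}|\phi(x-y)|\le C$ on the cube. Inverting this matrix gives Lagrange polynomials for $S$ of degree $O(1/r)$, bounded by a constant.

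*Decomposition of the sample.* Let $J$ be the least integer with $2^{Jd}\ge N$. At stages $j=0,\dots,J$, remove $M$ of the remaining points from every dyadic cube of side $2^{j-J}$, or all of them if there are fewer. We claim that for a large constant $M$, whp no point survives.

By monotonicity we may replace the sample by a Poisson process of intensity $2N$. Let $Y_j$ count the points left in one such cube after stage $j$, and put $a_j=\mathbb Ee^{Y_j}-1$. Since $e^{(y-M)_+}-1\le e^{-M}(e^y-1)$ for $y\ge0$, independence gives
$$a_0\le e^{-M}e^{2(e-1)},\qquad a_{j+1}\le e^{-M}\big((1+a_j)^{2^d}-1\big).$$
For large $M$, induction yields $a_j\le2^{-j}$, which proves the claim. By the parities of the cube indices, the points removed at stage $j$ split into $2^dM$ classes, each $2^{j-J}$-separated.

*Construction.* Whp all mutual distances exceed $N^{-3}$. Fix $y_i$ and a class $S$ with separation $r$. Take the Lagrange polynomial at $y_i$ for the $r/2$-separated set $\{y_i\}\cup\{y\in S:|y-y_i|\ge r/2\}$. This set omits at most one point $y'$ of $S$. If it does omit one, multiply by $|x-y'|^2/|y_i-y'|^2$.

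The result equals $1$ at $y_i$, vanishes on $S\setminus\{y_i\}$, and is bounded by $CN^6$. Let $\ell_i$ be the product over the $O(\log N)$ classes. Its degree is $O(\sum_j2^{J-j})=O(N^{1/d})$. □

Let $\rho_0$ be uniform on the box $X_0=[0,1]\times[0,b]^{d-1}$. Its eigenvalues are products of one-dimensional ones. The second eigenvalue for $[0,b]$ tends to zero with $b$, because the trace of the corresponding operator tends to one. So $\rho_0$ is admissible for small $b$, which we now fix. Denote its associated functions by $p_0,q_0,f_0^*$. Choose $R_0$ so that the interior of $\mathbb B_{R_0}$ contains $X_0$ and a pole of $f_0^*$.

For $a>2R_0$ and $0<\epsilon<1/4$, consider
$$\rho=(1-\epsilon)\rho_0+\epsilon\,\mathrm{Unif}([-a,a]^d).\tag{6.1}$$
For fixed $a$ and $\epsilon\to0$, we have $p\to p_0$ in $\mathcal H_K$, and the operator $A$ of (4.7) converges in norm to that of $\rho_0$. Hence $\rho$ is admissible for small $\epsilon$, and $q\to q_0$ for a suitable sign. Lemma 4.4, applied to $\rho_0$, shows that $f^*$ then has a pole in the interior of $\mathbb B_{R_0}$. On the other hand, by scaling and continuity,
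$$V\to0\ \text{ locally uniformly as }a\to\infty.\tag{6.2}$$
In particular, $G$ can be made arbitrarily small.

**Proposition 6.2.** *For every $\tau>0$ there are an admissible $\rho$ and $\eta>0$ such that $k\ge\tau n^{1/d}$ implies $\|f_{\mathbf x,\gamma}\|_2\ge\exp(\eta n^{1/d})$ whp.*

**Proof.** Put $\nu=n^{1/d}$. We use (6.1), choosing $a$ large and then $\epsilon$ small. Let $F$ be as in (5.1). All statements below hold whp.

*Step 1: $\max_i|F(x_i)|\le e^{-c_1\nu}$, where $c_1>0$ is independent of $a$ and $\epsilon$.*

Let $B=\mathbb B_{R_0}\cap\mathbb R^d$ and $m=\lfloor\tau\nu/8\rfloor$. For small $\epsilon$, the function $p$ has no zero in a fixed complex neighborhood of $2B$. By (4.1) for the set $2B$, there is $Q_0\in\Pi_m$ with $\|Q_0-\tilde f_{\mathbf x}\|_{2B}\le Ce^{-r_0m}$. Here $r_0\in(0,\log2)$ depends only on $\rho_0$ and $R_0$.

Let $y_1,\dots,y_N$ be the sample points drawn from the second component of (6.1), so that $\epsilon n/2\le N\le2\epsilon n$. With $\ell_j$ from Lemma 6.1, set
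$$Q(x)=Q_0(x)+\sum_{y_j\notin2B}(\tilde f_{\mathbf x}-Q_0)(y_j)\,\ell_j(x)\Big(\frac{x\cdot y_j}{|y_j|^2}\Big)^{2m}.$$
Chebyshev's growth bound on lines through $0$ gives $|Q_0(y)|\le C(|y|/R_0)^m$ for real $y\notin2B$. Hence the sum is at most $2^{-m}e^{o(\nu)}$ on $B$. The sum vanishes at each $y_j\in2B$, and $Q=\tilde f_{\mathbf x}$ at the other $y_j$. Thus $|Q-\tilde f_{\mathbf x}|\le Ce^{-r_0m}$ on the whole sample.

For small $\epsilon$ we have $\deg Q\le\tau\nu/2$. Also $Q$ is bounded on $B$. If $\tilde g=Q$, then (4.6) for the set $B$ shows that $\gamma\|g\|_K^2$ is smaller than any exponential in $\nu$. Now (4.8) gives the claim with $c_1=r_0\tau/9$.

*Step 2: $\log\|f\|_K\le3d^2\nu\log\nu$.*

Let $m=\lceil d\nu\rceil$, so that $\dim\Pi_m\ge n$. For each $j$ choose $Q_j\in\Pi_m$ with $\|Q_j\|_X=1$ that vanishes at the other sample points and depends only on them. By (4.2) and the boundedness of the density, $|Q_j(x_j)|\le n^{-2m}$ has probability $O(n^{-2})$. So the interpolant $\sum_j\tilde f_{\mathbf x}(x_j)Q_j/Q_j(x_j)$ is bounded by $Cn^{2m+1}$ on $X$. The claim follows from (4.6) and (4.8).

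*Step 3: conclusion.*

At least $n/2$ sample points are drawn from $\rho_0$. By (4.3) there is $\beta_0=\beta_0(d)>0$ such that, for $\deg Q\le\beta_0\nu$, any set $\{|Q|\le t\}$ containing all these points has $\rho_0$-measure at least $1/2$. By (4.2) and (3.1) for $X_0$,
$$\|Q\|_{\mathbb B_{R_0}}\le C_1^m\max_{x_i\in X_0}|Q(x_i)|,\qquad Q\in\Pi_m,\quad m\le\beta_0\nu,\tag{6.3}$$
where $C_1\ge1$ depends only on $\rho_0$ and $R_0$.

Choose $\beta\in(0,\beta_0]$ with $\beta\log C_1<c_1$, and put $\eta=\beta/4$ and $R_1=eC_1R_0$. By (6.2), fix $a$ so that $V\le\eta/(8d^2)$ on $\mathbb B_{R_1}$. Then fix $\epsilon$ small enough for all the preceding statements.

Suppose that $\|f\|_2\le e^{\eta\nu}$, and let $M=\lceil7d^2\nu\rceil$. By Step 2 and (4.5), $F-\mathcal T_MF\to0$ on $X\cup\mathbb B_{R_1}$. For large $n$, Lemma 4.1 gives $\|\mathcal T_MF\|_X\le e^{2\eta\nu}$, and (3.1) then gives $\|F\|_{\mathbb B_{R_1}}\le e^{3\eta\nu}$.

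Now take $m=\lfloor\beta\nu\rfloor$. By (4.4),
$$\|F-\mathcal T_mF\|_{\mathbb B_{R_0}}\le(eC_1)^{-m}e^{3\eta\nu}.$$
Applying (6.3) to $\mathcal T_mF$ and using Step 1, we obtain
$$\|F\|_{\mathbb B_{R_0}}\le C_1^me^{-c_1\nu}+2e^{3\eta\nu-m}\to0.$$
This contradicts Lemmas 4.2 and 4.4, because $f^*$ has a pole inside $\mathbb B_{R_0}$. □

**Proof of Theorem 3.3.** Since $\log(1/\gamma)=k\log k$, the conditions in (i) say that $k\to\infty$ and $k=o(n^{1/d})$. Those in (ii) say that $k/\log n\to\infty$ and $k=o(n^{1/d})$. In both cases sufficiency follows from Theorem 3.4 and Lemma 4.2.

For necessity, note that our estimates apply along any subsequence of sample sizes. If $k\ge\tau n^{1/d}$ along a subsequence, Proposition 6.2 rules out consistency. If $k$ is bounded along a subsequence, then so is $\|f_{\mathbf x,\gamma}\|_K$ whp, and Proposition 4.5 with one fixed large value of $k$ keeps the error away from zero.

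Finally, suppose that $k\to\infty$ and $k\le\theta\log n$ along a subsequence. By (6.2) there is an admissible $\rho$ with $G<1/(8\theta)$. Theorem 3.4 with $\eta=G$ shows that the error is at least $n^{-1/4}$ whp along this subsequence. This rules out the rate in (ii). □

All results concern exact minimizers and a fixed bandwidth. For $d\ge2$, the failure beyond the window has been proved in $\mathcal L^2_\rho$ only. The limiting misclassification error in that case remains open.
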